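# Noise as a preconditioner in nonlocal image denoising: A sharp bandwidth threshold and an error floor for ANOVA kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Gaussian ANOVA kernel splits an image patch into small windows so that fast summation becomes possible. We ask what this splitting does to the graph built from a noisy image. Consider any clean image with $n$ pixels and values in $[0,R]$, Gaussian white noise of level $s$, and $\mathsf L\ge2$ disjoint windows of $d$ pixels each. With probability tending to one as $n\to\infty$, the deflated Jacobi preconditioner yields a condition number bounded in terms of $d$ and $R/s$ alone. This holds for all regularization parameters and all bandwidths $\sigma\ge n^{-\alpha}$, provided that $\alpha<\frac{2\mathsf L-2}{(2\mathsf L-1)d}$. The exponent is sharp, and no such bound holds for a single window. We then prove that good conditioning limits the accuracy of Laplacian denoising on any connected graph. In the above range of bandwidths, this gives an error floor that no enlargement of the patch removes. For a two-level image of contrast $R$, the best limiting mean squared error is $s^2\exp\{-(1+o(1))\,dR^2/(4s^2)\}$ as $R/s\to\infty$. This is the exponent obtained by thresholding the mean of only $2d$ pixels.

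## 1. Introduction

Nonlocal denoising restores a pixel from other pixels with similar surroundings [3]. Its quadratic variational form [10] leads to a linear system governed by a dense graph Laplacian, whose parameters can be learned by bilevel optimization [6]. Miniguano-Trujillo, Pearson, and Goddard [14] made this approach practical for large images with two devices. They replaced the Gaussian kernel on a whole patch by the extended Gaussian ANOVA kernel of [15], an average of Gaussian kernels on windows of at most three pixels. They also removed the constant eigenvector by a change of basis and applied a Jacobi preconditioner to the remaining block.

Two features of their experiments stand out. The solver needs at most 13 conjugate gradient iterations, for images from about $10^2$ to $10^6$ pixels. The optimized model, however, removes little noise: with patches of 121 pixels, the mean structural similarity index rises from 0.52 to 0.57. In [14] the windows serve to speed up matrix–vector products. *What do they do to the graph?*

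We show that they turn it into an expander. A random walk that follows an edge of one subkernel nearly preserves the values in that window, but arrives at a pixel whose noise in the other windows is fresh. Two steps can therefore forget the noise, even when the bandwidth is very small. This helps the solver, and we prove that it harms the reconstruction.

The closest spectral results are those of [14, §4.3]. They bound the preconditioned eigenvalues above by 2, and below through the second eigenvalue of the undeflated preconditioned matrix, for which no bound uniform in the resolution is given. Preconditioners for additive kernel matrices are also developed in [21]. The classical convergence theory for normalized Laplacians [16, 20] assumes independent samples, a fixed kernel, and degrees bounded below. All three assumptions fail here. Results for noisy point clouds concern a single radial kernel, either in high dimension [8, 9] or with noise that is small relative to the bandwidth [1]. The closest threshold result is due to Hoffman, Kahle, and Paquette [11], who showed that adjacent vertices of low degree mark a spectral transition in Erdős–Rényi graphs. We borrow the separation of low-degree vertices from [5, 11], and the viewpoint of an arbitrary input with Gaussian noise from smoothed analysis [17].

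On the statistical side, Singer, Shkolnisky, and Nadler [18] explained neighborhood filters through the time a diffusion takes to pass between gray levels. Limits of patch-based denoising are studied in [2, 12], and the bias and variance of Laplacian regularization on a fixed graph in [4]. Our lower bound allows the graph to depend on the noise, and it persists when the patch is large enough to identify the clean value.

To our knowledge, the following results are new. They concern bounded clean images with Gaussian white noise, as $n\to\infty$.

- For $\mathsf L\ge2$ disjoint windows of equal size $d$, we bound the preconditioned condition number independently of the resolution, the number of windows, the regularization parameters, and the bandwidth $\sigma\ge n^{-\alpha}$. Here $\alpha$ is any number below $\frac{2\mathsf L-2}{(2\mathsf L-1)d}$. Unequal windows are covered at the cost of an explicit factor depending on $\sigma$ (Theorem 4.1(a)).
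- For equal windows, we show that this exponent is sharp. Beyond it, the supremum of the condition number over the regularization parameters exceeds $\exp(n^\varepsilon)$ (Theorem 4.1(b)).
- For arbitrary connected graphs, we bound the root mean squared error below by $\kappa_0^{-1/2}$, up to an explicit image-dependent factor and a vanishing term. Here $\kappa_0$ is the condition number of the deflated normalized Laplacian. The power is optimal (Theorem 5.1).
- We deduce an error floor for bilevel learning with equal windows above the threshold, uniform in the number of windows, and find its exact exponent for a two-level image (Theorem 5.2).

Section 2 fixes the model. Section 3 proves a spectral gap for the continuous kernel, and Section 4 transfers it to the pixel graph. Section 5 treats the reconstruction error, and Section 6 concludes.

### 1.1. Notation and concepts

We write $\mathbf 1$ for the vector of ones, $\Sigma(\cdot)$ for the spectrum, and $\|\mathbf u\|_P^2=\mathbf u^\top P\mathbf u$. The symbol $\operatorname{avg}$ denotes an average over pixel indices. We set $\langle\mathbf u,\mathbf v\rangle_n=\operatorname{avg}_i u_iv_i$, with norm $\|\cdot\|_n$.

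Limits are taken as $n\to\infty$, with $R$, $s$, the windows, and all exponents fixed. Unless stated otherwise, constants $C$ and terms $o(1)$ depend only on these quantities. An event holds *with high probability* (w.h.p.) if its probability tends to one.

## 2. Preliminaries on the nonlocal system

### 2.1. Images and windows

Let $\Omega\subset\mathbb Z^2$ consist of $n$ pixels. The clean image $c:\mathbb Z^2\to[0,R]$ is arbitrary and may depend on $n$. The noisy image is $f=c+sh$, where $s>0$ and the $h_p$ are independent standard Gaussians. Their restrictions to $\Omega$ are $\mathbf c$, $\mathbf f$, and $\mathbf h$.

The *windows* $W_1,\dots,W_{\mathsf L}$ are pairwise disjoint, nonempty, finite subsets of $\mathbb Z^2$. Put $d_\ell=|W_\ell|$, $d=\max d_\ell$, $d_0=\min d_\ell$, and $W=\bigcup W_\ell$. The *patch* of pixel $i$ is $i+W$. We assume that $f$ is observed on $\Omega+W$, whereas [14] pads the image with zeros.

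The features of pixel $i$ are $\mathbf x_i=(\mathbf x_i^1,\dots,\mathbf x_i^{\mathsf L})$, where $\mathbf x_i^\ell=(f_{i+w})_{w\in W_\ell}$. We define $\mathbf c_i^\ell$ and $\mathbf h_i^\ell$ likewise. The windows of one pixel are independent, but nearby pixels share noise. For a bandwidth $\sigma>0$, the ANOVA kernel is
$$
\gamma(\mathbf x,\mathbf y)=\frac1{\mathsf L}\sum_{\ell=1}^{\mathsf L}\gamma_\ell(\mathbf x,\mathbf y),\qquad \gamma_\ell(\mathbf x,\mathbf y)=e^{-\|\mathbf x^\ell-\mathbf y^\ell\|^2/\sigma^2}.
$$
Let $\Gamma$ have zero diagonal and entries $\gamma_{ij}=\gamma(\mathbf x_i,\mathbf x_j)$ for $i\ne j$. Put $\boldsymbol\eta=\Gamma\mathbf 1$, $D=\operatorname{diag}(\boldsymbol\eta)$, and $L=D-\Gamma$. For $\lambda,\mu>0$, the reconstruction solves
$$
A\mathbf u=\lambda\mathbf f,\qquad A=\lambda\mathsf I+\mu L. \tag{2.1}
$$

We use the abbreviations
$$
\tilde\sigma^2=\sigma^2+4s^2,\qquad \zeta=\sigma/\tilde\sigma,\qquad \varrho=R^2/\tilde\sigma^2,\qquad \theta=e^{-d\varrho}.
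$$
For pixels with disjoint patches, a Gaussian integral gives
$$
\mathbb E\,\gamma_\ell(\mathbf x_i,\mathbf x_j)=\zeta^{d_\ell}\omega^\ell_{ij},\qquad \omega_{ij}^\ell:=e^{-\|\mathbf c_i^\ell-\mathbf c_j^\ell\|^2/\tilde\sigma^2}\in[\theta,1]. \tag{2.2}
$$
Our bound on the condition number will be
$$
K(\sigma)=40\,(2+2\varrho)^{3d/2}\,e^{d\varrho}\,\zeta^{d_0-d}.
$$
This function is nonincreasing. For windows of equal size it is bounded by $K_0:=\lim_{\sigma\downarrow0}K(\sigma)$, which depends only on $d$ and $R/s$.

### 2.2. Preconditioning under the change of basis

Let $P=\lambda\mathsf I+\mu D$, and let the columns of $U_2$ form an orthonormal basis of $\mathbf 1^\perp$. The deflated, Jacobi-preconditioned matrix of [14, §4.3.2] is
$$
\mathsf M_\lambda=(U_2^\top P^{-1}U_2)(U_2^\top AU_2).
$$
It is defined and continuous for $\lambda\ge0$. Let $\kappa_\lambda$ be the ratio of its extreme eigenvalues. Let $\nu_-$ and $\nu_+$ be the smallest and largest nonzero eigenvalues of $D^{-1}L$, and put $\chi=\max_i\eta_i/\operatorname{avg}_i\eta_i$. Since $D^{-1}L$ has trace $n$, we have $\nu_+>1$.

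**Lemma 2.1.** *For every connected weighted graph, $\kappa_0=\nu_+/\nu_-$. Moreover, for all $\lambda\ge0$ and $\mu>0$,*
$$
\Sigma(\mathsf M_\lambda)\subset\big[\min\{\nu_-,\,1/(2\chi)\},\ \nu_+\big].
$$

*Proof.* For $\mathbf u=U_2\mathbf y$ we have
$$
\mathbf y^\top(U_2^\top P^{-1}U_2)^{-1}\mathbf y=\min\{\|\mathbf z\|_P^2:U_2^\top\mathbf z=\mathbf y\}=\min_m\|\mathbf u-m\mathbf 1\|_P^2 .
$$
Thus the Rayleigh quotient associated with $\mathsf M_\lambda$ is
$$
\frac{\|\mathbf u\|_A^2}{\min_m\|\mathbf u-m\mathbf 1\|_P^2},\qquad \mathbf u\perp\mathbf 1. \tag{2.3}
$$
For $\lambda=0$ it is invariant under adding constants. It then equals the Rayleigh quotient of $D^{-1}L$ on the $D$-orthogonal complement of $\mathbf 1$, which proves the first claim.

For the upper bound, use $\|\mathbf u\|_A^2\le\|\mathbf u-m\mathbf 1\|_A^2$ and $A\preccurlyeq\nu_+P$. For the lower bound, take $m=\sum\eta_iu_i/\sum\eta_i$. Jensen's inequality gives $nm^2\le\chi\|\mathbf u\|^2$, so
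$$
\|\mathbf u-m\mathbf 1\|_P^2\le2\chi\lambda\|\mathbf u\|^2+\nu_-^{-1}\mu\,\mathbf u^\top L\mathbf u. \qquad\square
$$

## 3. A spectral gap for the continuous kernel

Let $I$ be a uniform random pixel, independent of the noise. Put $X=\mathbf x_I$, and let $X'$ be an independent copy of $X$. We prove a Poincaré inequality for this distribution at every bandwidth. The proof represents each subkernel through an auxiliary variable, as in the analysis of data augmentation [13], and then uses a path comparison in the spirit of [7].

**Proposition 3.1.** *Let $\mathsf L\ge2$ and $\sigma>0$. Every bounded measurable function $u$ satisfies*
$$
\min_m\mathbb E\big[\gamma(X,X')(u(X)-m)^2\big]\le\frac{K(\sigma)}2\,\mathbb E\big[\gamma(X,X')(u(X)-u(X'))^2\big].
$$

*Proof.* **Auxiliary variables.** Let $\psi_\ell$ be the density of $\mathcal N(0,\frac{\sigma^2}{4}\mathsf I_{d_\ell})$. Obtain $Z^\ell$ from $X^\ell$ by adding noise with this density, independently for each $\ell$. Given $I=i$, the $Z^\ell$ are independent with laws $\mathcal N(\mathbf c_i^\ell,\frac{\tilde\sigma^2}{4}\mathsf I_{d_\ell})$. Let $q_\ell$ be the density of $Z^\ell$, and define the random variables
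$$
p_\ell=(\pi\tilde\sigma^2)^{d_\ell/2}q_\ell(Z^\ell)\le2^{d/2},\qquad g_\ell=\mathbb E[u(X)\mid Z^\ell].
$$
Since $\gamma_\ell(\mathbf x,\mathbf y)=(\pi\sigma^2)^{d_\ell/2}\int\psi_\ell(\mathbf x^\ell-\mathbf z)\psi_\ell(\mathbf y^\ell-\mathbf z)\,d\mathbf z$, bounded functions $v,w$ satisfy
$$
\mathbb E[\gamma_\ell(X,X')v(X)w(X')]=\zeta^{d_\ell}\,\mathbb E\big[p_\ell\,\mathbb E[v(X)\mid Z^\ell]\,\mathbb E[w(X)\mid Z^\ell]\big]. \tag{3.1}
$$
Write $u$ for $u(X)$, and put $\mathcal E_\ell=\mathbb E[p_\ell(u-g_\ell)^2]$ and $\mathcal E=\sum_\ell\mathcal E_\ell$. By (3.1),
$$
\tfrac12\mathbb E[\gamma_\ell\,(u(X)-u(X'))^2]=\zeta^{d_\ell}\mathcal E_\ell,\qquad \mathbb E[\gamma_\ell\,(u-m)^2]=\zeta^{d_\ell}\mathbb E[p_\ell(u-m)^2].
$$
As $\zeta^d\le\zeta^{d_\ell}\le\zeta^{d_0}$, it suffices to find $m$ with
$$
\sum_\ell\mathbb E[p_\ell(u-m)^2]\le40(2+2\varrho)^{3d/2}\theta^{-1}\mathcal E. \tag{3.2}
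$$

Put $\bar\omega_\ell=\mathbb Ep_\ell$, $m_\ell=\mathbb E[p_\ell g_\ell]/\bar\omega_\ell$, and $V_\ell=\mathbb E[p_\ell(g_\ell-m_\ell)^2]$. Then
$$
\mathbb E[p_\ell(u-m)^2]=\mathcal E_\ell+V_\ell+\bar\omega_\ell(m_\ell-m)^2. \tag{3.3}
$$
For $k\ne\ell$, inserting $u$ between $g_\ell$ and $g_k$ gives
$$
F_{\ell k}:=\mathbb E[p_\ell p_k(g_\ell-g_k)^2]\le2^{1+d/2}(\mathcal E_\ell+\mathcal E_k). \tag{3.4}
$$

Each coordinate of $Z^\ell$ has variance at most $(\tilde\sigma^2+R^2)/4$. Gaussians maximize entropy for given variances, so $\mathbb E\log p_\ell\ge-\log H$, where $H=(e(1+\varrho)/2)^{d/2}\ge1$. Jensen's inequality yields
$$
\bar\omega_\ell\ge H^{-1},\qquad \mathbb E[p_\ell p_k]\ge H^{-2}. \tag{3.5}
$$

**Paths through a second window.** Multiplying two Gaussian densities shows that, for bounded $\phi$,
$$
\mathbb E[p_\ell\,\phi(Z^\ell)\mid I=i]=\operatorname{avg}_j\omega_{ij}^\ell\,\mathbb E\phi(Y_{ij}^\ell),\qquad Y_{ij}^\ell\sim\mathcal N\Big(\frac{\mathbf c_i^\ell+\mathbf c_j^\ell}2,\frac{\tilde\sigma^2}8\mathsf I_{d_\ell}\Big).
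$$
In particular, $\mathbb E[p_\ell\mid I]$ and $\bar\omega_\ell$ lie in $[\theta,1]$.

Let $G_{ij}^\ell$ be the function $g_\ell$ evaluated at $Y_{ij}^\ell$. Different occurrences of these variables in one expectation are taken to be independent. Conditional independence of $Z^\ell$ and $Z^k$, together with $\omega^k_{ii'}\ge\theta$, gives
$$
F_{\ell k}=\operatorname{avg}_{i,j,i'}\omega_{ij}^\ell\omega^k_{ii'}\,\mathbb E(G_{ij}^\ell-G_{ii'}^k)^2\ge\theta\operatorname{avg}_{i,j,i'}\omega_{ij}^\ell\,\mathbb E(G_{ij}^\ell-G_{ii'}^k)^2 .
$$
The laws of $G^k_{ii'}$ and $G^k_{i'i}$ coincide. Therefore
$$
\mathbb E(G^\ell_{ij}-G^\ell_{i'j'})^2\le2\,\mathbb E(G^\ell_{ij}-G^k_{ii'})^2+2\,\mathbb E(G^\ell_{i'j'}-G^k_{i'i})^2 .
$$
Multiply by $\omega_{ij}^\ell\omega_{i'j'}^\ell$ and average over the four indices. The left side becomes $2\bar\omega_\ell V_\ell$, and the right side is at most $4F_{\ell k}/\theta$. Hence
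$$
V_\ell\le2HF_{\ell k}/\theta. \tag{3.6}
$$

Next, write $m_\ell-m_k=(m_\ell-g_\ell)+(g_\ell-g_k)+(g_k-m_k)$. Square, multiply by $p_\ell p_k$, and take expectations. Conditional independence, the bounds $\mathbb E[p_\ell\mid I],\mathbb E[p_k\mid I]\le1$, and (3.5) give
$$
(m_\ell-m_k)^2\le3H^2(V_\ell+F_{\ell k}+V_k)\le15H^3F_{\ell k}/\theta. \tag{3.7}
$$

**Summation.** By (3.4), $\sum_{\ell<k}F_{\ell k}\le2^{1+d/2}(\mathsf L-1)\mathcal E$. Averaging (3.6) over $k\ne\ell$ gives $\sum_\ell V_\ell\le8\cdot2^{d/2}H\mathcal E/\theta$. For $m=\mathsf L^{-1}\sum m_\ell$, (3.7) gives
$$
\sum_\ell(m_\ell-m)^2=\frac1{\mathsf L}\sum_{\ell<k}(m_\ell-m_k)^2\le30\cdot2^{d/2}H^3\mathcal E/\theta .
$$
Insert these bounds into (3.3). Since $2^{d/2}H^3\le(2+2\varrho)^{3d/2}$, we obtain (3.2). $\square$

## 4. Conditioning of the discrete system

A finite image cannot follow the continuous kernel at all bandwidths. The next theorem locates the transition. Define
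$$
\alpha_*=\frac{2\mathsf L-2}{(2\mathsf L-1)\,d}.
$$

**Theorem 4.1.** *Let $\mathsf L\ge2$, and let the clean image take values in $[0,R]$.*

(a) *If $0<\alpha<\alpha_*$, then w.h.p., simultaneously for all $\sigma\ge n^{-\alpha}$, $\lambda\ge0$, and $\mu>0$,*
$$
\Sigma(\mathsf M_\lambda)\subset\big[K(\sigma)^{-1}-o(1),\ 1+o(1)\big].
$$
*In particular, $\kappa_\lambda\le K_0+o(1)$ if all windows have size $d$.*

(b) *If all windows have size $d$ and $\alpha>\alpha_*$, then there is $\varepsilon>0$ such that w.h.p., for all $\sigma\le n^{-\alpha}$,*
$$
\sup_{\lambda>0}\kappa_\lambda\ge\kappa_0\ge\exp(n^\varepsilon).
$$

Near the threshold, some pixels have almost no neighbors in any window, and their degrees do not concentrate. Jacobi scaling copes with such a pixel as long as its nearest neighbors are ordinary ones. The transition occurs when two exceptional pixels become nearest neighbors of each other.

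### 4.1. Pixels in the tails

We use the matrix Bernstein inequality [19, Theorem 1.4]. For independent, centered, symmetric matrices $E_i$ of order $q$ with $\|E_i\|\le1$, it gives
$$
\mathbb P\Big(\Big\|\sum E_i\Big\|\ge t\Big)\le2q\exp\Big(-\frac{t^2/2}{\|\sum\mathbb EE_i^2\|+t/3}\Big).
$$

**Lemma 4.2.** *Let $S=\sum_{i\in\Omega}S_i$, where $S_i$ is a symmetric matrix of order $n^{O(1)}$ that depends only on $\mathbf x_i$ and satisfies $0\preccurlyeq S_i\preccurlyeq\mathsf I$. Except with probability smaller than every power of $1/n$,*
$$
\|S-\mathbb ES\|\le C\big(\|\mathbb ES\|/\log n+\log^3n\big).
$$

*Proof.* Greedy coloring splits $\Omega$ into at most $|W|^2$ classes of pixels with disjoint patches. Apply Bernstein's inequality in each class with $t=\|\mathbb ES\|/\log n+\log^3n$. The variance term is at most $\|\mathbb ES\|\le t\log n$, so the failure probability is at most $n^{O(1)}e^{-(\log n)^2/3}$. $\square$

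Throughout Sections 4.1 and 4.2, let $\sigma\ge n^{-\alpha}$ with $0<\alpha<\alpha_*$. We can then fix $a$ with
$$
\frac1{2\mathsf L-1}<a<1-\alpha d .
$$
Define the set of *tail pixels*
$$
T=\{i\in\Omega:\ \|\mathbf h_i^\ell\|^2\ge2a\log n\ \text{ for all }\ell\}.
$$
Let $\mathcal A$ be the event that $|h_p|\le2\sqrt{\log n}$ for all $p\in\Omega+W$. It holds w.h.p. The expected degree at a point $\mathbf x$ is
$$
\bar\eta(\mathbf x):=n\,\mathbb E\gamma(\mathbf x,X)=\frac1{\mathsf L}\sum_{\ell}\sum_{j\in\Omega}\Big(\frac{\sigma^2}{\sigma^2+2s^2}\Big)^{d_\ell/2}\exp\Big(-\frac{\|\mathbf x^\ell-\mathbf c_j^\ell\|^2}{\sigma^2+2s^2}\Big). \tag{4.1}
$$
If $i\notin T$, some window satisfies $\|\mathbf x_i^\ell-\mathbf c_j^\ell\|\le s\sqrt{2a\log n}+R\sqrt d$ for all $j$. Hence, for a fixed $\varepsilon_0>0$ and large $n$,
$$
\bar\eta(\mathbf x_i)\ge n^{1-\alpha d-a-o(1)}\ge n^{\varepsilon_0}\qquad(i\notin T). \tag{4.2}
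$$

For a closed ball $B\subset\mathbb R^{d_\ell}$, let $N_\ell(B)$ count the pixels $j\in\Omega$ with $\mathbf x_j^\ell\in B$, and let $N^T_\ell(B)$ count those in $T$. Let $\bar N_\ell$ be the mean measure of $N_\ell$.

**Lemma 4.3.** *W.h.p. there are no distinct $i,j\in T$ and no $\ell$ such that the ball $B$ with center $\mathbf x_i^\ell$ and radius $\|\mathbf x_j^\ell-\mathbf x_i^\ell\|$ has $\bar N_\ell(B)<\log^4n$.*

*Proof.* Fix $i\ne j$ and $\ell$, and put $\mathbf z=\mathbf x_j^\ell-\mathbf x_i^\ell$. On $\mathcal A$, both $\|\mathbf z\|$ and $\|\mathbf h_i^\ell\|$ are $O(\sqrt{\log n})$. Within distance one of $\mathbf x_i^\ell$, the density of $\bar N_\ell$ is then at least $n^{1-o(1)}e^{-\|\mathbf h_i^\ell\|^2/2}$. Consequently
$$
\bar N_\ell(B)\ge n^{1-o(1)}e^{-\|\mathbf h_i^\ell\|^2/2}\|\mathbf z\|^{d_\ell}.
$$

Suppose that $i,j\in T$ and $\bar N_\ell(B)<\log^4 n$. At such a configuration, the joint density of the noise on the two patches is at most
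$$
n^{-ak}\min\{1,\ n^{-1+o(1)}\|\mathbf z\|^{-d_\ell}\}. \tag{4.3}
$$
The minimum comes from $\mathbf h_i^\ell$, and each factor $n^{-a}$ comes from a further disjoint window. We may take $k=2\mathsf L-1$ if the patches are disjoint, and $k=\mathsf L-1$ otherwise.

Replace the variables $h_{j+w}$, $w\in W_\ell$, by the coordinates of $\mathbf z$. If pixels are ordered by their inner product with $j-i$, this substitution is triangular with constant Jacobian, even when the patches overlap. On $\mathcal A$, all variables range over intervals of length $O(\sqrt{\log n})$. Integrating (4.3) therefore gives probability at most $n^{-1-ak+o(1)}$.

Only $O(n)$ pairs have overlapping patches. The total probability on $\mathcal A$ is thus at most
$$
n^{1-a(2\mathsf L-1)+o(1)}+n^{-a(\mathsf L-1)+o(1)}=o(1).\qquad\square
$$

**Lemma 4.4.** *W.h.p., uniformly over $i\in\Omega$ and $\sigma\ge n^{-\alpha}$,*
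$$
|\eta_i-\bar\eta(\mathbf x_i)|\le C\big(\bar\eta(\mathbf x_i)/\log n+\log^3n\big),\qquad \sum_{j\in T}\gamma_{ij}\le o(1)\,\eta_i. \tag{4.4}
$$

*Proof.* Membership in $T$ requires large noise in a window other than $\ell$, which is independent of $\mathbf x_j^\ell$. Thus $\mathbb EN_\ell^T(B)\le o(1)\bar N_\ell(B)$ for each fixed ball. Lemma 4.2 gives
$$
|N_\ell(B)-\bar N_\ell(B)|\le C\Big(\frac{\bar N_\ell(B)}{\log n}+\log^3n\Big),\qquad N_\ell^T(B)\le o(1)\bar N_\ell(B)+C\log^3n. \tag{4.5}
$$

W.h.p. these bounds hold for all balls whose center has norm at most $\log n$. To see this, take a union bound over the whole space and the balls with centers and radii of size $O(\log n)$ on a grid of mesh $n^{-2}$. Every ball in question lies between two such sets, the inner one possibly empty, whose $\bar N_\ell$-measures differ by at most one. On $\mathcal A$, this covers all balls centered at the points $\mathbf x_i^\ell$.

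Now $e^{-t^2/\sigma^2}$ is the mass of $[t,\infty)$ under the probability measure $2r\sigma^{-2}e^{-r^2/\sigma^2}dr$. Integrate (4.5) over the radius against this measure, and average over $\ell$. This gives the first claim, and also $\sum_{j\in T}\gamma_{ij}\le o(1)\bar\eta(\mathbf x_i)+C\log^3n$. By (4.2), the second claim follows for $i\notin T$.

For $i\in T$, every ball centered at $\mathbf x_i^\ell$ satisfies
$$
N_\ell^T(B)-1\le o(1)\,(N_\ell(B)-1).
$$
If $\bar N_\ell(B)\ge\log^4n$, this follows from (4.5). Otherwise the left side vanishes by Lemma 4.3. The same integration finishes the proof. $\square$

### 4.2. Above the threshold

Outside $T$, we pass from the kernel matrix to a covariance operator, as in [16].

*Proof of Theorem 4.1(a).* By Lemma 2.1, it suffices to show that $\nu_-$ and $1/(2\chi)$ are at least $K(\sigma)^{-1}-o(1)$, and that $\nu_+\le1+o(1)$.

Round $\sigma^{-2}$ down to a multiple of $1/n$. On $\mathcal A$, this changes every weight, and hence $\nu_\pm$ and $\chi$, by a factor $1+o(1)$. It does not increase $K$. If the rounded value is zero, all weights equal one and the claims are immediate. Only polynomially many bandwidths remain, so Lemma 4.2 may be used for all of them at once. Fix one, and write $K=K(\sigma)$.

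**The covariance operator.** The kernel $\gamma$ is positive semidefinite. Hence $\gamma(\mathbf x,\mathbf y)=\langle\Phi(\mathbf x),\Phi(\mathbf y)\rangle$ for unit vectors $\Phi(\mathbf x)$ in a Hilbert space. Give functions the norm $\|u\|^2=\mathbb E[\gamma(X,X')u(X)^2]$, and put $Ju=\mathbb E[u(X)\Phi(X)]$ for bounded $u$. Then
$$
\|Ju\|^2=\|u\|^2-\tfrac12\mathbb E[\gamma(X,X')(u(X)-u(X'))^2].
$$
Thus $J$ extends to a contraction. By Proposition 3.1, its squared norm on $1^\perp$ is at most $1-1/K$. The adjoint $J^*v=n\langle v,\Phi(\cdot)\rangle/\bar\eta$ maps $(J1)^\perp$ into $1^\perp$. Therefore
$$
\sum_{i\in\Omega}\mathbb E\frac{\langle v,\Phi(\mathbf x_i)\rangle^2}{\bar\eta(\mathbf x_i)}=\|J^*v\|^2\le\begin{cases}\|v\|^2&\text{for all }v,\\ (1-1/K)\|v\|^2&\text{for }v\perp J1.\end{cases} \tag{4.6}
$$

Take a $(\sigma/n)$-net, of size $n^{O(1)}$, of the box $\|\mathbf x\|_\infty\le R+2s\sqrt{\log n}$. Let $\Pi$ be the orthogonal projection onto the span of its image under $\Phi$. Since $\|\Phi(\mathbf x)-\Phi(\mathbf y)\|^2\le2\|\mathbf x-\mathbf y\|^2/\sigma^2$, we have $\|\Phi-\Pi\Phi\|^2\le2/n^2$ on the box. Define
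$$
v_i=\frac{\Pi\Phi(\mathbf x_i)}{\sqrt{\bar\eta(\mathbf x_i)}},\qquad S=\sum_{i\notin T}v_iv_i^\top .
$$
By (4.6), $\mathbb ES$ has norm at most one and second largest eigenvalue at most $1-1/K$. By (4.2), Lemma 4.2 applies to $n^{\varepsilon_0}S$ and yields $\|S-\mathbb ES\|=o(1)$.

The Gram matrix $(\langle v_i,v_j\rangle)_{i,j\notin T}$ has the same nonzero eigenvalues as $S$. It is therefore positive semidefinite, with norm at most $1+o(1)$ and second largest eigenvalue at most $1-1/K+o(1)$.

**Return to the graph.** Put $\widehat\Gamma=D^{-1/2}\Gamma D^{-1/2}$. Its block outside $T$ is obtained from this Gram matrix in three steps:

1. Remove $\Pi$, which on $\mathcal A$ changes each entry by at most $2/n^2$.
2. Delete the diagonal, whose entries are at most $n^{-\varepsilon_0}$.
3. Replace $\bar\eta(\mathbf x_i)$ by $\eta_i=(1+o(1))\bar\eta(\mathbf x_i)$.

Each step changes the matrix by $o(1)$ in norm. The columns of $\widehat\Gamma$ indexed by $T$ also form a matrix of norm $o(1)$, because (4.4) gives
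$$
\Big(\sum_{i\in\Omega,\,j\in T}\gamma_{ij}y_iz_j\Big)^2\le\Big(\sum_iy_i^2\sum_{j\in T}\gamma_{ij}\Big)\sum_{j\in T}\eta_jz_j^2\le o(1)\|\mathbf y\|_D^2\|\mathbf z\|_D^2 .
$$
Thus $\widehat\Gamma$ is within $o(1)$ of the Gram matrix padded with zeros. As $D^{-1}L$ is similar to $\mathsf I-\widehat\Gamma$, Weyl's inequality gives $\nu_-\ge1/K-o(1)$ and $\nu_+\le1+o(1)$.

**The degree ratio.** Put $\Delta=n\mathsf L^{-1}\sum_\ell\zeta^{d_\ell}$, which exceeds $n^{\varepsilon_0}$ for large $n$. Formula (4.1) gives $\bar\eta\le2^{d/2}\Delta$, and (3.1) gives $\mathbb E\bar\eta(X)\ge\theta\Delta$. Lemma 4.2, applied to the scalars $\bar\eta(\mathbf x_i)/(2^{d/2}\Delta)$, shows that $\operatorname{avg}_i\bar\eta(\mathbf x_i)\ge(\theta-o(1))\Delta$. By (4.4),
$$
1/(2\chi)\ge2^{-1-d/2}\theta-o(1)\ge1/K-o(1).\qquad\square
$$

*Remark 4.5.* The upper edge $1+o(1)$ is consistent with the upper edge of 1.08 reported in [14, §4.3.3]. A fixed patch admits only finitely many families of windows with prescribed sizes. The theorem therefore also covers windows selected from the data, for example by mutual information.

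### 4.3. Below the threshold

*Proof of Theorem 4.1(b).* Choose $\beta$ with $\alpha_*<\beta<\min\{\alpha,1/d\}$. Put $r=n^{-\beta}$ and $b=1-\beta d$. Then $0<b<1/(2\mathsf L-1)$, so we can choose a new exponent $a$ with
$$
b<a<\frac{1+b}{2\mathsf L}.
$$
Let $Q=[t,t+1]^d$, where $t=s\sqrt{2a\log n/d}$. Within distance one of $Q$, every $\mathbf x_k^\ell$ has density $n^{-a+o(1)}$. Divide $Q$ into $\lceil\sqrt d/r\rceil^d$ congruent cubic cells, each of diameter at most $r$.

Fix a set of at least $n/|W|^2$ pixels with disjoint patches. Call a pair $\{i,j\}$ from this set a *candidate* if all its $2\mathsf L$ window vectors lie in $Q$, with $\mathbf x_i^1$ and $\mathbf x_j^1$ in the same cell. The number $Y$ of candidates has mean
$$
\mathbb EY=n^{2-2a\mathsf L+o(1)}r^d=n^{1+b-2a\mathsf L+o(1)}\to\infty .
$$
Disjoint pairs are independent. Given one candidate, the expected number of others that share a pixel with it is $n^{b-a\mathsf L+o(1)}=o(1)$. Hence $\operatorname{Var}Y\le2\,\mathbb EY$ for large $n$, and w.h.p. $Y\ge\frac12\mathbb EY$.

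Call a candidate *spoiled* if, for some $k\notin\{i,j\}$ and some $\ell$, the point $\mathbf x_k^\ell$ lies within $2r$ of $\mathbf x_i^\ell$ or $\mathbf x_j^\ell$. Condition on $\{i,j\}$ being a candidate. The pixels $k$ whose patches avoid those of $i$ and $j$ spoil it with total probability at most $n^{1-a+o(1)}r^d=n^{b-a+o(1)}$.

There are $O(1)$ other pixels $k$. Compare the conditional law of $f$ with the law under which the values on the two patches are uniform on the candidate set and all other values are as before. The density ratio is $n^{o(1)}$. Under the second law, all values have bounded densities. Moreover, two values at distinct pixels are independent, unless the pixels are $i+w$ and $j+w$ for some $w\in W_1$. So for any $w\in W_\ell$, the value $f_{k+w}$ lies within $2r$ of $f_{i+w}$ or $f_{j+w}$ with conditional probability at most $n^{o(1)}r$.

The expected number of spoiled candidates is thus $o(\mathbb EY)$. By Markov's inequality, w.h.p. there is an unspoiled candidate $\{i,j\}$.

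For every $\sigma$, the edges leaving this pair have total weight at most $2ne^{-4r^2/\sigma^2}$. The pair itself contains an edge of weight at least $e^{-r^2/\sigma^2}/\mathsf L$. So does its complement, because on $\mathcal A$ the other $n-2$ points $\mathbf x_k^1$ are covered by $n^{\beta d+o(1)}=o(n)$ sets of diameter $r$. Testing (2.3) at $\lambda=0$ with the indicator of the pair gives
$$
\nu_-\le2n\mathsf L\,e^{-3r^2/\sigma^2}\le2n\mathsf L\exp\big(-3n^{2(\alpha-\beta)}\big).
$$
Since $\nu_+>1$, the claim follows. $\square$

### 4.4. Comparison on two model images

Neither the assumption $\mathsf L\ge2$ nor the factor $e^{d\varrho}$ can be removed. By the *two-level image* we mean a square $\Omega$ of even side, with $c=0$ to the left of its vertical midline and $c=R$ to the right.

**Proposition 4.6.** *Fix $\sigma>0$. The following hold w.h.p.*

(a) *For one window and a constant clean image, $\kappa_0\ge1+2s^2/\sigma^2-o(1)$.*

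(b) *For windows of size $d$ and the two-level image, $\kappa_0\ge\frac12(1+e^{d\varrho})-o(1)$.*

*Proof.* We bound $\nu_-$ by testing (2.3) at $\lambda=0$. The averages over pairs $(i,j)$ that occur have variance $O(1/n)$, since each term is independent of all but $O(n)$ others. They may therefore be replaced by their means.

For (a), take $u_i=h_{i+w}$ with a fixed $w\in W$. Consider disjoint patches, and reweight the Gaussian law by $\gamma_{ij}$. Then $u_i-u_j$ and $u_i+u_j$ are independent and centered, with variances $2\zeta^2$ and $2$. The quotient tends to $2\zeta^2/(1+\zeta^2)=\sigma^2/(\sigma^2+2s^2)$.

For (b), take $u_i=\pm1$ on the two halves. Apart from $o(n^2)$ pairs, (2.2) gives mean weight $\zeta^d$ within a half and $\zeta^d\theta$ between halves. The quotient tends to $2\theta/(1+\theta)$. $\square$

## 5. Applications to parameter learning

### 5.1. Conditioning and accuracy

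We now show that good conditioning has a price, however the graph is constructed. Put
$$
\bar c=\operatorname{avg}_ic_i,\qquad \delta_1=\min_m\operatorname{avg}_i|c_i-m|,\qquad \delta_2=\|\mathbf c-\bar c\mathbf 1\|_n\ge\delta_1 .
$$

**Theorem 5.1.** *W.h.p., simultaneously for all connected weighted graphs on $\Omega$ and all $\lambda,\mu>0$, the solution of (2.1) satisfies*
$$
\|\mathbf u-\mathbf c\|_n\ge\frac{s\,\delta_1}{4(s+\delta_2)\sqrt{\kappa_0}}-o(1).
$$
*In particular, the graph may depend on both $\mathbf c$ and $\mathbf f$.*

*Proof.* Let $m=\sum\eta_iu_i/\sum\eta_i$. We have
$$
\nu_-\|\mathbf u-m\mathbf 1\|_D^2\le\mathbf u^\top L\mathbf u,\qquad \|L\mathbf u\|_{D^{-1}}^2\le\nu_+\mathbf u^\top L\mathbf u .
$$
The residual $\mathbf f-\mathbf u=(\mu/\lambda)L\mathbf u$ is orthogonal to $\mathbf 1$. The Cauchy–Schwarz inequality therefore gives a bound in which the degrees cancel:
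$$
\operatorname{avg}_i|u_i-m|\,|f_i-u_i|\le\sqrt{\kappa_0}\,\langle\mathbf u-\bar c\mathbf 1,\mathbf f-\mathbf u\rangle_n. \tag{5.1}
$$

Put $\boldsymbol\xi=s\mathbf h$ and $\delta(t)=\operatorname{avg}_i|c_i-t|$. W.h.p.,
$$
\|\boldsymbol\xi\|_n=s+o(1),\qquad\langle\mathbf c-\bar c\mathbf 1,\boldsymbol\xi\rangle_n=o(1),\qquad\operatorname{avg}_i|c_i-t||\xi_i|\ge\tfrac34s\,\delta(t)-o(1)\quad\forall t\in\mathbb R .
$$
For $t\in[0,R]$, the last bound follows from $\mathbb E|h_i|>3/4$, Chebyshev's inequality on a grid, and Lipschitz continuity in $t$. Outside $[0,R]$, both sides are affine on each half-line, and the left side grows faster. These events do not involve the graph.

Let $\mathbf e=\mathbf u-\mathbf c$ and $\epsilon=\|\mathbf e\|_n$. If $\epsilon>s/4$, there is nothing to prove. Otherwise, expand
$$
(u_i-t)(f_i-u_i)=(c_i-t)\xi_i+e_i\big(\xi_i-(c_i-t)\big)-e_i^2 .
$$
With $t=\bar c$, the inner product in (5.1) is at most $\epsilon(s+\delta_2)-\epsilon^2+o(1)$. With $t=m$, and using $\|\mathbf c-m\mathbf 1\|_n\le\delta_2+\delta(m)$, the left side of (5.1) is at least
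$$
(\tfrac34s-\epsilon)\delta(m)-\epsilon(s+\delta_2)-\epsilon^2-o(1).
$$
Since $\delta(m)\ge\delta_1$ and $\kappa_0\ge1$, we obtain $\frac12s\delta_1\le2\sqrt{\kappa_0}\,\big(\epsilon(s+\delta_2)+o(1)\big)$. $\square$

The proof applies to any positive diagonal matrix in place of $D$. A different diagonal preconditioner therefore cannot avoid the bound.

### 5.2. The error floor

Fix $d$ and $0<\alpha<2/(3d)$, so that $\alpha<\alpha_*$ for every $\mathsf L\ge2$. For a family $\mathcal W$ of at least two disjoint windows of size $d$, define
$$
j_n(\mathcal W)=\mathbb E\inf_{\lambda,\mu>0,\ \sigma\ge n^{-\alpha}}\|\mathbf u-\mathbf c\|_n^2 .
$$
This is the expected optimal value of the bilevel problem of [14], normalized by $n$, when the parameters are tuned on the very image to be restored. For large $n$, the admissible set contains any fixed compact set of positive parameters.

**Theorem 5.2.**

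(a) *For every such family $\mathcal W$ and every clean image with values in $[0,R]$,*
$$
j_n(\mathcal W)\ge\frac{s^2\delta_1^2}{16(s+\delta_2)^2K_0}-o(1).
$$

(b) *For the two-level image,*
$$
\frac{s^2R^2}{16(2s+R)^2K_0}\le\inf_{\mathcal W}\liminf_{n\to\infty}j_n(\mathcal W)\le\inf_{\mathcal W}\limsup_{n\to\infty}j_n(\mathcal W)\le8sR\,e^{-dR^2/(4s^2)} .
$$
*As $R/s\to\infty$ with $d$ fixed, both infima equal $s^2\exp\{-(1+o(1))\,dR^2/(4s^2)\}$.*

*Proof.* Part (a) combines Theorems 4.1(a) and 5.1. The two-level image has $\delta_1=\delta_2=R/2$, which gives the lower bound in (b).

For the upper bound, fix $\sigma$. Let $\bar L$ be the Laplacian with weights $\bar\gamma_{ij}=1$ within each half and $\bar\gamma_{ij}=\theta$ between halves. It has eigenvalue $0$ on $\mathbf 1$, eigenvalue $n\theta$ on $\mathbf c-\bar c\mathbf 1$, and eigenvalue $n(1+\theta)/2$ on their orthogonal complement.

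For $\tau>0$, choose $\mu/\lambda=\tau/(n\zeta^d)$. Put $\beta=2/(\tau(1+\theta))$ and $\mathbf v=\mathbf c+\beta\boldsymbol\xi$. Then
$$
\frac\tau n\bar L\mathbf v=\tau\theta(\mathbf c-\bar c\mathbf 1)+\boldsymbol\xi+\mathbf r .
$$
The remainder $\mathbf r$ comes from the projection of $\boldsymbol\xi$ onto two fixed directions, so $\mathbb E\|\mathbf r\|_n^2=O(1/n)$. Hence
$$
\Big(\mathsf I+\frac\mu\lambda L\Big)(\mathbf v-\mathbf u)=\beta\boldsymbol\xi+\tau\theta(\mathbf c-\bar c\mathbf 1)+\mathbf r+\mathbf w,\qquad\mathbf w=\frac\tau n(\zeta^{-d}L-\bar L)\mathbf v .
$$
The inverse of the matrix on the left has norm at most one. Therefore
$$
\big(\mathbb E\|\mathbf u-\mathbf c\|_n^2\big)^{1/2}\le\frac{4s}\tau+\frac{\tau\theta R}2+\big(\mathbb E\|\mathbf w\|_n^2\big)^{1/2}+o(1). \tag{5.2}
$$

By Jensen's inequality,
$$
\|\mathbf w\|_n^2\le\tau^2\operatorname{avg}_{i,j}(\zeta^{-d}\gamma_{ij}-\bar\gamma_{ij})^2(v_i-v_j)^2 .
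$$
For all but $o(n^2)$ pairs, $\gamma_{ij}$ is an average of $\mathsf L$ independent variables in $[0,1]$ with mean $\zeta^d\bar\gamma_{ij}$. Its fourth central moment is then at most $3/\mathsf L^2$. The Cauchy–Schwarz inequality gives $\mathbb E\|\mathbf w\|_n^2\le C/\mathsf L+o(1)$, where $C$ depends only on $d,R,s,\sigma,\tau$.

Choose $\tau=\sqrt{8s/(\theta R)}$, so that the first two terms in (5.2) sum to $\sqrt{8sR\theta}$. Letting $n\to\infty$, then $\mathsf L\to\infty$, and finally $\sigma\downarrow0$ proves the upper bound. The last assertion follows from the formula for $K_0$. $\square$

*Remark 5.3.* For any $\theta\in(0,1]$, the graph with Laplacian $\bar L$ has $\kappa_0=(1+\theta)/(2\theta)\le1/\theta$. The argument for (5.2), with $\mathbf w=0$, gives it mean squared error at most $8sR/\kappa_0+o(1)$. The power of $\kappa_0$ in Theorem 5.1 is thus optimal.

*Remark 5.4.* Suppose the two levels are known, and the mean of $k$ neighboring noisy values is rounded to the nearer level. The limiting mean squared error is
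$$
R^2\,\mathbb P\big(h_p>\sqrt kR/(2s)\big)=s^2\exp\{-(1+o(1))\,kR^2/(8s^2)\}.
$$
On this exponential scale, arbitrarily many ANOVA windows of size $d$ are worth exactly $2d$ pixels. Windows of size three give the exponent of six pixels, however large the patch.

*Remark 5.5.* The experiments in [14] use windows of size three and one leftover window of size one. For such families, the same proof gives Theorem 5.2(a) on any range $\sigma\ge\sigma_{\min}>0$, with $K(\sigma_{\min})$ in place of $K_0$. This floor is again independent of the number of windows.

## 6. Conclusions

Splitting a noisy patch into two or more disjoint windows of equal size changes the geometry of the nonlocal graph. Deflated Jacobi preconditioning becomes uniformly effective down to bandwidths $n^{-\alpha_*+o(1)}$, where isolated pairs of pixels appear. The same spectral gap forces an error floor. For the two-level image, its exponent is set by the size of a window, and further windows cannot improve it.

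These results are asymptotic in $n$ and concern the exact kernel, without fast summation error or zero padding. The constant $K_0$ covers the worst clean image and is very large at high contrast, so it does not predict the particular iteration counts of [14]. We have not treated $\alpha=\alpha_*$, or the reconstruction error below the threshold. A natural next step is to keep three features per window but let each average many pixels, as in the patch-average filters of [2]. By Theorem 5.1, any such design whose error tends to zero on an image with $\delta_1$ bounded below must have unbounded $\kappa_0$.
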